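# Many-terminal Erasure Source-Broadcast with Feedback: When Optimal Latency Requires Exponential Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a code must be to approach the point-to-point latency bound when a binary source is broadcast, with feedback and over independent erasure channels, to many users who each need a fraction of it. The users form a fixed number of classes of $n$ users each, and the class with the worst channel is assumed to be the bottleneck.

We prove a dichotomy that holds for arbitrary codes, linear or not. If an explicit linear system is feasible, the bound can be approached without feedback, at a blocklength independent of $n$. Otherwise, every code that comes within a certain constant of the bound, in latency and in distortion, has blocklength $2^{\Omega(n)}$. For every choice of two or more distinct erasure rates, we give demands for which feedback does attain the bound and the least blocklength is $2^{\Theta(n)}$. These include the quadratic demands considered by Tan, Mahdaviani and Khisti whenever the largest erasure rate is the reciprocal of an integer.

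## I. Introduction

This paper concerns the cost of extending optimal erasure source-broadcast from a few users to many. Tan, Mahdaviani and Khisti showed that feedback always lets two users attain the point-to-point latency bound [2], and they gave sufficient conditions for three users [1]. Their codes keep a queue for each set of users, holding the symbols that exactly those users lack, and transmit sums of symbols from queues with disjoint sets. They observe in [1, Sec. III-A] that this extends to any number of users, but with exponentially many queues. Filling these queues takes an exponentially long source block.

One might hope that a better code avoids this cost, much as the chaining algorithm of [1] continues after the suitable queues are exhausted. We show that in general no code does. For large classes of users, the weakest of which is the bottleneck, we determine exactly when the point-to-point bound can be approached at subexponential blocklength (Theorems 1 and 3). Whenever it can, feedback is unnecessary. Yet at exponential blocklength, feedback attains the bound for strictly more demands (Theorem 2 and Corollary 1).

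For example, let $n$ users have erasure rate $1/2$, let $n$ users have erasure rate $1/10$, and let each tolerate a distortion equal to the square of its erasure rate. The optimal latency is $3/2$ for every $n$, and coming within a small fixed constant of it takes blocklength $2^{\Theta(n)}$.

Two lines of earlier work are closest to ours. First, Shanmugam *et al.* [4] showed that coded caching with random placement needs files exponentially long in the coding gain. Their bound is for clique-cover delivery, the analogue of instantly decodable transmission. It does not cover chaining, dense linear codes or nonlinear codes, nor receivers that may choose which symbols to recover.

Second, converses for source broadcast without feedback use a noisy copy of the source as an auxiliary variable. This idea is due to Reznic, Feder and Zamir [5]; see [6], [7] for erasure channels. We also use this variable, but those bounds do not depend on the blocklength. We know of no earlier exponential lower bound for erasure source-broadcast, even for linear codes.

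Our main tool is a linearization lemma (Lemma 2). Given the output of a point-to-point optimal user, a slightly noisy copy of the source, and a little side information, the channel input of *any* code is a sparse affine function of the noise. Almost every symbol that such a user misses then occupies a small set of timeslots, which we call its footprint. Two symbols whose footprints share a slot are confused by any user who receives that slot and erases the rest of both footprints. Unless the code is exponentially long, a constant fraction of the users do exactly this. The footprints must therefore be essentially disjoint, and disjoint footprints can be realized without feedback.

## II. System Model

We use the model of [1] with more users. The source $S$ is uniform on $\{0,1\}^N$, and the transmitter sends bits $X_1,\dots,X_W$. There are $L\ge2$ classes of $n$ users each. Users in class $c$ have erasure rate $\epsilon_c$ and distortion demand $d_c\in(0,1)$, where
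$$1>\epsilon_1>\epsilon_2>\dots>\epsilon_L>0 .$$
These parameters stay fixed as $n$ grows. We call the users of class 1 *weak* and write $\epsilon=\epsilon_1$.

Erasures are independent across users and time, and independent of $S$. Let $Z$ be the entire erasure pattern, $\mathcal E_i\subseteq[W]$ the set of slots erased at user $i$, and $Y_i$ that user's channel output. Logarithms are to base 2, and $|\cdot|$ denotes cardinality or Hamming weight.

**Definition 1.** A *code* of blocklength $N$ produces each $X_t$ as an arbitrary function of $S$ and of all users' erasures before time $t$. From $(Z,Y_i)$, user $i$ outputs a set $M_i\subseteq[N]$ of missed positions, and the correct value of $S_j$ for every $j\notin M_i$. The *latency* is $W/N$, and the *distortion* of user $i$ is $\mathbb E|M_i|/N$.

The point-to-point bound on latency is $w^+=\max_c(1-d_c)/(1-\epsilon_c)$. **Throughout, we assume that the weak class is the bottleneck**, that is,
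$$w^+=\frac{1-d_1}{1-\epsilon}.\tag{1}$$
This holds for the quadratic demands $d_c=\epsilon_c^2$ used in [1].

**Definition 2.** A code is *$\delta$-optimal* if its latency is at most $w^++\delta$ and every user in each class $c$ has distortion at most $d_c+\delta$. Let $N^*(n,\delta)$ be the least blocklength of a $\delta$-optimal code, or $\infty$ if there is none.

**Definition 3.** A *profile* is a nonnegative sequence $(\lambda_k)_{k\ge0}$ with
$$\sum_k\lambda_k\le1,\qquad \sum_k\lambda_k\epsilon^k=d_1,\qquad \sum_k\lambda_k\epsilon_c^k\le d_c\quad(2\le c\le L).\tag{2}$$
We write $\lambda_\infty=1-\sum_k\lambda_k$.

### A. Organization of Paper

Section III turns profiles into codes, first without feedback and then with it. Section IV proves the lower bound and compares it with these codes. The two supporting lemmas of the lower bound are proved in the Appendix.

## III. Coding for Many Users

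Both of our codes segment the source, as in [3], and superimpose repeated symbols on a random linear code, as in [2, Sec. IV].

Fix a profile and a small $\xi>0$, and choose $R$ with $\sum_{k>R}\lambda_k\le\xi$. For $1\le k\le R$, set aside a segment of $N_k=\lfloor\lambda_kN\rfloor$ symbols, each to be sent $k$ times. Set aside a further segment $S_\infty$ of $\lfloor(\lambda_\infty-\xi)^+N\rfloor$ symbols. The remaining symbols are never sent.

Each of the $W=\lfloor w^+N\rfloor$ slots carries the sum of a parity $g_t\cdot S_\infty$ and a possibly empty *group* of repeated symbols. The groups depend only on past erasures. A user has *heard* a symbol once it receives a slot whose group contains that symbol. Let $h_i$ be the number of symbols that user $i$ eventually hears, and let $\bar h_c=\sum_{k=1}^RN_k(1-\epsilon_c^k)$.

**Lemma 1.** *Suppose that no group contains two symbols that are both still unheard by the same user. Suppose also that $\mathbb E|h_i-\bar h_c|\le\xi^2N$ for each user $i$ of each class $c$. If $N$ is large in terms of $\xi$ and $Ln\,2^{-\xi N/2}\le\xi$, then some choice of the $g_t$ gives every user distortion at most $d_c+O(\xi)$.*

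*Proof.* Choose the $g_t$ independently and uniformly. A received slot with an unheard symbol expresses that symbol as a known affine function of $S_\infty$. Every other received slot yields, after substitution, an equation in $S_\infty$ alone. Each such equation involves a fresh $g_t$, so given $Z$ their coefficient vectors are independent and uniform.

There are $W-|\mathcal E_i|-h_i$ such equations. By (1) and (2),
$$(1-\epsilon_c)\Big(w^+-\sum_k\lambda_k\sum_{l<k}\epsilon_c^l\Big)\ge(1-\epsilon)\Big(w^+-\sum_k\lambda_k\sum_{l<k}\epsilon^l\Big)=\lambda_\infty ,$$
so $(1-\epsilon_c)W-\bar h_c\ge\lambda_\infty N-1$. By Markov's inequality, there are at least $(\lambda_\infty-\xi/2)N$ equations with probability $1-O(\xi)$.

The probability of having this many equations and still not determining $S_\infty$ is at most $2^{-\xi N/2}$. Fix the $g_t$ so that the sum of these probabilities over the users is at most $\xi$. A user who determines $S_\infty$ also recovers every symbol it has heard. Its distortion is therefore at most $\sum_k\lambda_k\epsilon_c^k+O(\xi)$. ∎

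### A. Coding without Feedback

Give each symbol of segment $k$ its own $k$ slots. These fit in the block if
$$\sum_k k\lambda_k\le w^+ .\tag{3}$$
Then $\mathbb E|h_i-\bar h_c|\le\sqrt N$. Users of one class are now statistically identical, so only one user per class need be considered when fixing the $g_t$. Taking $\xi$ small gives the following.

**Theorem 1.** *Assume (1). If some profile satisfies (3), then for every $\delta>0$ there is a $\delta$-optimal code that uses no feedback and whose blocklength does not depend on $n$.*

### B. Coding with Queues

Feedback lets symbols share slots through the queues of [1]. Define
$$m_l=\lfloor\epsilon^{-l}\rfloor,\qquad \gamma_k=\sum_{l=0}^{k-1}\frac1{m_l}.$$
We send segment $k$ in rounds $l=0,\dots,k-1$. At the start of a round, queue $Q_\Gamma$ holds the surviving symbols that are unheard by exactly the users in $\Gamma$. Let $q_l$ be the law of a set that contains each user of each class $c$ independently with probability $\epsilon_c^l$.

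Consider round $l$ and write $m=m_l$. Since $m\epsilon_c^l\le1$, each user can independently choose at most one of $m$ labels, taking each label with probability $\epsilon_c^l$. This defines a law $p$ on tuples $(\Gamma_1,\dots,\Gamma_m)$ of disjoint sets, each with marginal law $q_l$.

For each tuple, send $\lfloor p(\Gamma_1,\dots,\Gamma_m)N_k/m\rfloor$ groups. Each group takes one symbol not yet used in this round from each $Q_{\Gamma_s}$, skipping exhausted queues. Symbols not used in the round are abandoned. Disjointness gives the first hypothesis of Lemma 1, and the segment occupies at most $\gamma_kN_k$ slots.

Let $y_l$ be the expected $\ell_1$ distance between the vector of queue lengths after $l$ rounds and $N_kq_l$. Then $y_0=0$, and
$$y_{l+1}\le y_l+m(m+1)^{Ln}+2^{Ln}\sqrt{mN}.$$
The second term bounds the rounding loss. In expectation, a round acts on the transmitted symbols by a stochastic matrix that maps $q_l$ to $q_{l+1}$, and this does not increase $\ell_1$ distance. The last term arises because each of the $2^{Ln}$ new queue lengths is a sum of at most $N/m$ conditionally independent variables in $[0,m]$.

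Counting abandoned symbols too, the segment contributes at most $2y_k$ to $\mathbb E|h_i-\bar h_c|$. Hence Lemma 1 applies with $N=2^{Cn}$ for a large constant $C$, which proves the following.

**Theorem 2.** *Assume (1). If some profile satisfies $\sum_k\gamma_k\lambda_k\le w^+$, then for every $\delta>0$ there is a $C$ such that $N^*(n,\delta)\le2^{Cn}$ for all $n$.*

## IV. Analysis of Arbitrary Codes

Our main result is the converse to Theorem 1.

**Theorem 3.** *Assume (1). If no profile satisfies (3), then there is a $\delta_0>0$, depending only on the erasure rates and demands, such that*
$$N^*(n,\delta_0)\ge2^{\delta_0n}\qquad\text{for all }n\ge1/\delta_0 .$$

The proof uses compactness and gives no explicit value of $\delta_0$.

Suppose the conclusion fails. Then there is a sequence of $o(1)$-optimal codes with $n\to\infty$ and $\log N=o(n)$. By running each code $n$ times on independent source blocks, we may also assume that $N\to\infty$. In Sections IV-A to IV-C we construct from this sequence a profile satisfying (3).

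### A. Linearization

Call $J\subseteq[N]$ *$\theta$-random* if it contains each position independently with probability $\theta$, independently of the source and the observations.

**Lemma 2.** *Consider a sequence, with $N\to\infty$, of finite random variables $(S,Y)$ with $S\in\{0,1\}^N$. Let $M=M(Y)\subseteq[N]$ be such that $Y$ determines $S_{M^c}$, and let $X=X(S,Y)\in\{0,1\}^W$ with $W\le C_0N$. Suppose that*
$$H(S\mid Y)\ge\mathbb E|M|-o(N),\tag{4}$$
*and that for every $\theta\in(0,1)$ and $\theta$-random $J$,*
$$\sum_tH(X_t\mid Y,J,S_{J^c})\le C_0\theta N.\tag{5}$$
*Then for every $\eta>0$ there is a $\rho\in(0,1/4]$ for which the following holds along a subsequence. There exist $F\sim\mathrm{Bern}(\rho)^N$ independent of $(S,Y)$, and a random variable $G$ with $H(G)\le\eta\rho N$, such that*
$$X=x\oplus AF,$$
*where the binary vector $x$ and binary matrix $A$ are functions of $(Y,S\oplus F,G)$. Every row of $A$ has weight at most $1/(8\rho)$, and $\mathbb E|A|\le C_1N$, where $C_1$ depends only on $C_0$.*

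Let $i$ be a weak user. Since $H(Y_i\mid Z)\le(1-\epsilon)W$, assumption (1) gives
$$d_1N+o(N)\ge\mathbb E|M_i|\ge H(S\mid Z,Y_i)\ge d_1N-o(N).\tag{6}$$
Next put $T=(J,S_{J^c})$. By causality, $H(X_t\mid Y_i^{t-1},T,Z=z)$ depends only on the erasures before time $t$. Therefore
$$\theta N\ge H(Y_i\mid Z,T)=(1-\epsilon)\sum_tH(X_t\mid Y_i^{t-1},Z,T)\ge(1-\epsilon)\sum_tH(X_t\mid Y_i,Z,T).$$
So Lemma 2 applies to $Y=(\iota,Z,Y_\iota)$ and $M=M_\iota$, where $\iota$ is a uniformly chosen weak user.

Fix an integer $R\ge1$, put
$$\zeta=\frac{(1-\epsilon)\epsilon^{2R}}{8R},\qquad\eta=\zeta^2,$$
and obtain $\rho$ from the lemma. We work with one code, late enough in the subsequence that the $o(N)$ terms in (6), in the number of slots and in the numbers of missed symbols are all below $\eta\rho N/2$. Constants in $O(\cdot)$ depend only on the erasure rates and demands, unless a subscript indicates otherwise.

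Conditioning on $\iota=i$ gives a variable $G_i$ for each weak user. We realize these on one probability space, conditionally independent given $(S,Z,F)$. For other users, let $G_i$ be constant. Write
$$U=S\oplus F,\qquad\mathcal H_i=(Z,Y_i,U,G_i).$$
For each weak $i$ we have $X=x^i\oplus A^iF$, with $x^i$ and $A^i$ determined by $\mathcal H_i$.

Now $\mathcal H_i$ determines $F_j$ for $j\notin M_i$ and $X_t$ for $t\notin\mathcal E_i$. After adjusting $x^i$, we may thus take the corresponding columns and rows of $A^i$ to be zero. If $P^i_j$ denotes the support of column $j$ of $A^i$, then
$$P^i_j\subseteq\mathcal E_i .\tag{7}$$

For a set $B$ determined by side information $\mathcal H$, define
$$\mathsf D(B\mid\mathcal H)=\mathbb E\,D\big(P_{F_B\mid\mathcal H}\,\big\|\,\mathrm{Bern}(\rho)^B\big).$$
By the chain rule, this quantity does not increase when $B$ is replaced by a subset $B'$ determined by $\mathcal H$, even if $F_{B\setminus B'}$ is added to $\mathcal H$. It increases by at most $H(G)$ when a variable $G$ is added to $\mathcal H$.

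If $S_{M_i}$ were uniform given $(Z,Y_i)$, then $F_{M_i}$ would be i.i.d. $\mathrm{Bern}(\rho)$ given $(Z,Y_i,U)$. Comparing with this reference law, the chain rule gives $\mathsf D(M_i\mid Z,Y_i,U)\le\mathbb E|M_i|-H(S\mid Z,Y_i)$. Write $\mathsf D_i=\mathsf D(M_i\mid\mathcal H_i)$. Averaging over the weak users, we obtain
$$\operatorname{avg}_iH(G_i)\le\eta\rho N,\qquad\operatorname{avg}_i\mathsf D_i\le2\eta\rho N,\qquad\operatorname{avg}_i\mathbb E|A^i|=O(N).\tag{8}$$

We will count both all positions and the rare positions where $F_j=1$. To do both at once, define
$$\omega(B)=\sum_{j\in B}(1+F_j/\rho).$$

**Lemma 3.** *Let $\mathsf D=\mathsf D(B\mid\mathcal H)$, and let the families below be determined by $\mathcal H$.*

*(a) $\mathbb E\,\omega(B)\le3\,\mathbb E|B|+\mathsf D/\rho$.*

*(b) Suppose that $B$ is the union of a family of sets of size at most $1/(4\rho)$, and that $\mathcal H$ determines the parity of $F$ on each of them. Then $\mathbb E|B|\le2\mathsf D/\rho$.*

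*(c) Let $\mathcal P$ be a family of disjoint pairs in $B$. Let $\Sigma$ list $F_j\oplus F_{j'}$ for each pair, and $F_l$ for each unpaired $l\in B$. Consider the pairs with $F_j\ne F_{j'}$ for which $(\mathcal H,\Sigma)$ determines neither bit. Their expected number is at least $\rho\,\mathbb E|\mathcal P|-2\mathsf D$.*

### B. Footprints

We first show that the matrices of different users are consistent. For a weak user $a$ and any user $i$, let
$$B^\circ=\{j\in M_a:P^a_j\subseteq\mathcal E_i\}.$$
Let $B_{ai}$ consist of those $j\in B^\circ$ such that either $j\notin M_i$, or $i$ is weak and $P^i_j\ne P^a_j$.

Put $\mathcal H=(\mathcal H_a,F_{M_a\setminus B^\circ},G_i)$. This determines $F$ outside $B^\circ$. The columns of $A^a$ in $B^\circ$ vanish on the slots that $i$ receives, so $\mathcal H$ determines $Y_i$, and hence $\mathcal H_i$ and $B_{ai}$. Consequently,
$$\mathsf D(B_{ai}\mid\mathcal H)\le\mathsf D_a+H(G_i).$$

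Moreover, $\mathcal H$ determines $F_j$ for $j\in B^\circ\setminus M_i$. If $i$ is weak, it also determines $(A^a\oplus A^i)F=x^a\oplus x^i$. Restricted to $B^\circ$, these parities involve at most $1/(4\rho)$ positions each, and the union of their supports is $B_{ai}$. Lemma 3(a), (b) and (8) now give
$$\operatorname{avg}_{a,i}\mathbb E\,\omega(B_{ai})\le21\eta N,\tag{9}$$
where $a$ ranges over the weak users and $i$ over any one class.

Call $Z$ *typical* if the following holds for every class $c$ and all disjoint $P,P'\subseteq[W]$ with $|P|+|P'|\le2R$. The fraction of class $c$ that erases all of $P$ and receives all of $P'$ is within $\zeta$ of $\epsilon_c^{|P|}(1-\epsilon_c)^{|P'|}$. By Hoeffding's inequality, for a late enough code,
$$\Pr(Z\text{ is atypical})\le2L(2W+1)^{2R}e^{-2\zeta^2n}\le\eta .$$
This is the only use of the assumption $\log N=o(n)$.

Let $\beta_c(P)$ be the fraction of class $c$ that erases all of $P$. Let $\pi_j(P)$ be the fraction of weak users $i$ with $j\in M_i$ and $P^i_j=P$. By (7), all these users erase $P$. For the weak class, (9) reads
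$$\mathbb E\sum_j(1+F_j/\rho)\sum_P\pi_j(P)\big(\beta_1(P)-\pi_j(P)\big)\le21\eta N.\tag{10}$$

Call $P$ a *footprint* of $j$ if $Z$ is typical, $|P|\le R$, and $\beta_1(P)-\pi_j(P)\le\zeta$. A position has at most one footprint. Indeed, if $P$ and $P'$ are footprints, a fraction at least $\epsilon^{2R}-\zeta>2\zeta$ of the weak users erase both, so one of them has $P=P^i_j=P'$. We denote the footprint by $P_j$ when it exists. It satisfies
$$\big|\pi_j(P_j)-\epsilon^{|P_j|}\big|\le2\zeta.\tag{11}$$

For weak $i$, let $V_i$ be the set of $j\in M_i$ for which $P^i_j$ is not a footprint of $j$. There are three contributions to $\operatorname{avg}_i\mathbb E\,\omega(V_i)$.

1. Atypical $Z$ contributes at most $2\eta N$, since $F$ is independent of $Z$.
2. Columns with $|P^i_j|>R$ number at most $|A^i|/R$. They contribute $O(N/R)$, by Lemma 3(a) and (8).
3. The remaining columns have $\beta_1(P^i_j)-\pi_j(P^i_j)>\zeta$. They contribute at most $21\eta N/\zeta$, by (10).

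Hence
$$\operatorname{avg}_i\mathbb E\,\omega(V_i)=O(N/R).\tag{12}$$

Let $N\lambda^{(R)}_k$ be the expected number of positions whose footprint has size $k$. Clearly $\sum_k\lambda_k^{(R)}\le1$. Since $\operatorname{avg}_i|M_i\setminus V_i|=\sum_j\pi_j(P_j)$, it follows from (6), (11) and (12) that
$$\sum_k\lambda^{(R)}_k\epsilon^k=d_1+O(1/R).\tag{13}$$

Now let $c\ge2$, and let $s_j$ be the fraction of class $c$ that misses $j$. If $j$ has a footprint, then $j\in B_{ai}$ for a fraction at least $\pi_j(P_j)(\beta_c(P_j)-s_j)^+$ of the pairs $(a,i)$. By (11), $\pi_j(P_j)\ge\zeta$. Thus (9) gives $\mathbb E\sum_j(\beta_c(P_j)-s_j)^+\le21\eta N/\zeta$, and so
$$\sum_k\lambda^{(R)}_k\epsilon_c^k\le d_c+O(1/R).\tag{14}$$

### C. Disjointness of Footprints

Fix $k_0\le R$. Among the positions with footprints of size at most $k_0$, take a maximal family $\mathcal P$ of disjoint pairs $\{j,j'\}$ with $P_j\cap P_{j'}\ne\emptyset$. The unpaired positions have disjoint footprints, so
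$$N\sum_{k\le k_0}k\lambda^{(R)}_k\le W+2k_0\,\mathbb E|\mathcal P|.\tag{15}$$

For weak users $a$ and $i$, call a pair $\{j,j'\}\subseteq M_a$ *confusable* if
$$P^a_j\setminus\mathcal E_i=P^a_{j'}\setminus\mathcal E_i\ne\emptyset .$$
Let $\mathcal P_{ai}$ be a largest family of disjoint confusable pairs, chosen as a function of $\mathcal H_a$.

Take $\{j,j'\}\in\mathcal P$ and $t\in P_j\cap P_{j'}$. A fraction at least $\epsilon^{2k_0}-3\zeta$ of the users $a$ miss both positions and have columns $P_j$ and $P_{j'}$. A fraction at least $(1-\epsilon)\epsilon^{2k_0}-\zeta$ of the users $i$ receive $t$ and erase the rest of $P_j\cup P_{j'}$. The pair is confusable for every such $(a,i)$. Therefore
$$\operatorname{avg}_{a,i}|\mathcal P_{ai}|\ge\tfrac14(1-\epsilon)\epsilon^{4k_0}|\mathcal P|.\tag{16}$$

Apply Lemma 3(c) to $\mathcal H_a$, $M_a$ and $\mathcal P_{ai}$. The two columns of a confusable pair agree on the slots that $i$ receives, so $(\mathcal H_a,\Sigma)$ determines $Y_i$. It also determines $U$. Hence user $i$ misses both members of every pair counted by the lemma.

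One member $j$ of such a pair has $F_j=1$. It lies in $M_a\cap M_i$, and $P^a_j\ne P^i_j$ by (7) and confusability. Footprints are unique, so $j\in V_a\cup V_i$. This shows that
$$\mathbb E|\mathcal P_{ai}|\le\mathbb E\,\omega(V_a)+\mathbb E\,\omega(V_i)+2\mathsf D_a/\rho .$$
By (8) and (12), the right side averages to $O(N/R)$. Together with (15) and (16), this gives
$$\sum_{k\le k_0}k\lambda^{(R)}_k\le w^++O_{k_0}(1/R).\tag{17}$$

Finally, let $R\to\infty$ along a subsequence on which every $\lambda^{(R)}_k$ converges to some $\lambda_k$. The sums in (13) and (14) are dominated by geometric series, so $(\lambda_k)$ is a profile. Since (17) holds for every $k_0$, this profile satisfies (3). This proves Theorem 3. ∎

### D. Operational Significance of Theorem 3

Theorems 2 and 3 can apply to the same demands. For such demands, feedback attains the point-to-point bound, but only at exponential blocklength.

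**Corollary 1.** *For any erasure rates $1>\epsilon_1>\dots>\epsilon_L>0$ with $L\ge2$, there are demands satisfying (1) such that, for every sufficiently small fixed $\delta>0$,*
$$N^*(n,\delta)=2^{\Theta(n)}.$$
*If $1/\epsilon_1$ is an integer, one may take $d_c=\epsilon_c^2$.*

*Proof.* Choose $k$ with $m_{k-1}\ge2$, so that $\gamma_k<k$. Put
$$\alpha=\frac1{(1-\epsilon)\gamma_k+\epsilon^k},\qquad d_c=\alpha\epsilon_c^k .$$
We have $\alpha\le1$ because $\gamma_k\ge\sum_{l<k}\epsilon^l$. The function $(1-\alpha z^k)/(1-z)$ increases on $(0,1)$, so (1) holds, with $w^+=\alpha\gamma_k$. The profile whose only nonzero term is $\lambda_k=\alpha$ satisfies the hypothesis of Theorem 2.

Given any profile, let $\kappa$ be a random variable with $\Pr(\kappa=l)=\lambda_l\epsilon^l/d_1$. Then
$$d_1\,\mathbb E(\epsilon_2/\epsilon)^\kappa\le d_2,\qquad\sum_ll\lambda_l=d_1\,\mathbb E[\kappa\epsilon^{-\kappa}].\tag{18}$$
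By Jensen's inequality, the first relation forces $\mathbb E\kappa\ge k$. Since $z\epsilon^{-z}$ is convex and increasing for $z\ge0$, the second gives $\sum_ll\lambda_l\ge\alpha k>w^+$. So Theorem 3 applies.

If $1/\epsilon$ is an integer, take $k=2$. Then $\gamma_2=1+\epsilon$ and $\alpha=1$. ∎

The loss from short blocks can be large. Take $L=2$, $\epsilon_1=1/2$ and $d_1=1/4$, so that the target latency is $3/2$. Theorem 2 gives the strong users distortion $\epsilon_2^2$.

For a profile satisfying (3), relation (18) and the inequality $l2^l\ge6l-4$ for integers $l\ge0$ give $\mathbb E\kappa\le5/3$. With $z=2\epsilon_2$, convexity gives $z^l\ge z-(l-1)(z-z^2)$ for all integers $l\ge0$. Hence
$$d_2\ge\frac{\epsilon_2+4\epsilon_2^2}{6},$$
and the profile $\lambda_1=1/6$, $\lambda_2=2/3$ attains equality. This is therefore the exact limiting distortion of the strong users at subexponential blocklength. Its ratio to $\epsilon_2^2$ exceeds 17 at $\epsilon_2=0.01$ and is unbounded as $\epsilon_2\to0$.

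## Appendix: Proofs of the Supporting Lemmas of Theorem 3

We use two standard facts.

**Fact 1** (Donsker–Varadhan). For laws $P,Q$ on a finite set and any real function $f$, we have $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Q2^f$.

**Fact 2** (Marton [8]). If $Q$ is a product law on $N$ coordinates and $P$ is any law on the same space, then some coupling of $P$ and $Q$ has expected Hamming distance at most $\sqrt{N\,D(P\|Q)}$.

### A. Proof of Lemma 3

Condition on $\mathcal H$, let $\mu=\mathrm{Bern}(\rho)^B$, and average at the end.

(a) Apply Fact 1 to $f=|F_B|$ and use $\log(1+\rho)\le2\rho$.

(b) Select sets of the family one at a time, each covering a new position, until $B$ is covered. Suppose a set covers $s$ new positions. Under $\mu$, given all previously covered bits, its parity takes the prescribed value with probability at most
$$\tfrac12\big(1+(1-2\rho)^s\big)\le1-\rho s/2 .$$
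So the conditional law of $F_B$ is supported on a set of $\mu$-measure at most $e^{-\rho|B|/2}$. Its divergence from $\mu$ is therefore at least $\rho|B|/2$.

(c) Let $f$ count the pairs with unequal bits. Since $\rho\le1/4$,
$$\log\mathbb E_\mu2^{-f}=|\mathcal P|\log\big(1-\rho(1-\rho)\big)\le-\rho|\mathcal P|.$$
Fact 1, applied to $-f$, gives $\mathbb Ef\ge\rho\,\mathbb E|\mathcal P|-\mathsf D$. Under $\mu$ and given $\Sigma$, the orientations of the unequal pairs are independent fair bits. If $s$ of them are determined under the true law, the conditional divergence is at least $s$. By the chain rule, $\mathbb Es\le\mathsf D$. ∎

### B. Proof of Lemma 2

Step 1 uses the pinning argument of [9], [10]. Step 2 selects a scale at which a subadditive quantity is almost additive, as in coarse differentiation [11]. Step 5 is an elementary relative of the Friedgut–Kalai–Naor theorem and its biased versions [12], [13].

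Let $\theta_k=1-2^{-2^{-k}}$ for $k\ge0$. Then $2^{-k-1}\le\theta_k\le2^{-k}$, and the union of two independent $\theta_k$-random sets is $\theta_{k-1}$-random. Below, $\theta$ is always one of these values. By (4), every random set $B$ independent of $(S,Y)$ satisfies
$$\mathbb E|B\cap M|-o(N)\le H(S_B\mid Y,B,S_{B^c})\le H(S_B\mid Y,B)\le\mathbb E|B\cap M|.\tag{19}$$

**Step 1: Making small side information useless.** Let $\tau_1,\tau_2,\dots$ be independent uniform slots, and let $\Lambda^\ell=(\tau_s,X_{\tau_s})_{s\le\ell}$. The quantity
$$\phi_N(\theta,\ell)=\frac1N\sum_tH(X_t\mid Y,\Lambda^\ell,J,S_{J^c})$$
is bounded and nonincreasing in $\ell$. Pass to a subsequence on which $\phi_N(\theta,\lceil N/s\rceil)$ converges to some $\phi(\theta,s)$ for every $\theta$ and every integer $s\ge1$. Let $\phi(\theta)=\lim_s\phi(\theta,s)$. By a diagonal choice, there is $\ell_N=o(N)$ with $\phi_N(\theta,\ell_N)\to\phi(\theta)$ for every $\theta$.

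From now on, include $\Lambda^{\ell_N}$ in $Y$. This preserves (4), (5) and (19). Write $\mathcal F_J=(Y,J,S_{J^c})$. We claim that for any random variable $G$,
$$I(G;X\mid\mathcal F_J)=o(N)\quad\Longrightarrow\quad\mathbb E\big\|\mathbb E[X\mid\mathcal F_J,G]-\mathbb E[X\mid\mathcal F_J]\big\|^2=o(N).\tag{20}$$

Fix $s$, and draw the later sampled slots independently of everything else, including $G$. The chain rule gives
$$\sum_{\ell_N\le\ell<\lceil N/s\rceil}\frac1W\sum_tI(G;X_t\mid\mathcal F_J,\Lambda^\ell)\le I(G;X\mid\mathcal F_J).$$
So some $\ell$ in this range has $\sum_tI(G;X_t\mid\mathcal F_J,\Lambda^\ell)=o(N)$. For this $\ell$,
$$\sum_tI(G;X_t\mid\mathcal F_J)\le\sum_tI(\Lambda^\ell;X_t\mid\mathcal F_J)+o(N)\le\big(\phi(\theta)-\phi(\theta,s)\big)N+o(N).$$
As $s$ is arbitrary, the left side is $o(N)$. Pinsker's inequality gives (20).

**Step 2: Choosing a scale.** Define
$$e_J=X-\mathbb E[X\mid\mathcal F_J],\qquad v(\theta)=\mathbb E\|e_J\|^2,\qquad b(\theta)=\mathbb E\big\|\mathbb E[e_J\mid S,Y]\big\|^2 .$$
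The variance of a bit is at most its entropy, so (5) gives $b(\theta)\le v(\theta)\le C_0\theta N$.

Let $J_1,J_2$ be independent $\theta_k$-random sets, let $J=J_1\cup J_2$, and put $u_l=e_J-e_{J_l}$. We have $\mathbb E\langle e_J,e_{J_l}\rangle=v(\theta_k)$ and $\mathbb E\langle e_{J_1},e_{J_2}\rangle=b(\theta_k)$. Hence
$$\mathbb E\langle u_1,u_2\rangle=v(\theta_{k-1})-2v(\theta_k)+b(\theta_k).\tag{21}$$

We show that this is $o(N)$. Put $\mathcal G=(\mathcal F_J,J_1,J_2)$ and $T_l=S_{J\setminus J_l}$, so that $u_l=\mathbb E[e_J\mid\mathcal G,T_l]$. The sets $J\setminus J_1$ and $J\setminus J_2$ are disjoint, so (19) gives $I(T_1;T_2\mid\mathcal G)=o(N)$.

Using fresh randomness, draw $T_2'$ from the law of $T_2$ given $(\mathcal G,T_1)$. Let $u_2'$ be the function $u_2$ evaluated at $(\mathcal G,T_2')$. Then
$$\mathbb E\langle u_1,u_2\rangle=\mathbb E\langle u_1,u_2'\rangle=\mathbb E\langle e_J,u_2'\rangle=\mathbb E\big\langle\mathbb E[e_J\mid\mathcal G,T_2'],\,u_2'\big\rangle .$$
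By data processing, $I(J_1,J_2,T_2';X\mid\mathcal F_J)\le I(T_1;T_2\mid\mathcal G)=o(N)$. So the last expression is $o(N)$, by (20) and Cauchy–Schwarz.

Pass to a subsequence on which every $v(\theta_k)/N$ converges to some $v_k$. By (21), $b(\theta_k)/N\to b_k=2v_k-v_{k-1}\ge0$. Telescoping gives $\sum_{k\ge1}2^{k-1}b_k\le C_0$. Since $\sum1/k$ diverges, for any $\eta'>0$ there are arbitrarily large $k$ with
$$b_k<\eta'2^{-k}/k .\tag{22}$$
Fix such a $k$, and write $\theta=\theta_k$, $\rho=\theta/2$, $v=v(\theta)$ and $b=b(\theta)$.

**Step 3: Resampling the source.** Let $J$ be $\theta$-random, and let $S'$ be a conditionally independent copy of $S$ given $\mathcal F_J$. Put $X'=X(S',Y)$ and $\Delta=X\oplus X'$. Let $F^0$ equal $S\oplus S'$ on $M$, fresh fair bits on $J\setminus M$, and zero elsewhere. Then $\Delta$ is a function of $(S,Y,F^0)$.

Let $q$ be the product law of a $\theta$-random set together with a vector that is uniform on that set and zero elsewhere. The vector has law $\mathrm{Bern}(\rho)^N$. Given $(S,Y)$, the expected divergence of the law of $(J,F^0)$ from $q$ is
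$$\mathbb E|J\cap M|-H(S_J\mid\mathcal F_J)=o(N).$$
We use the chain rule and Fact 2 twice, with independent randomness.

- From $(S,Y,F^0)$, draw $F^1$ with $\mathbb E|F^0\oplus F^1|=o(N)$, so that $F^1\sim\mathrm{Bern}(\rho)^N$ given $(S,Y)$.
- From $(S,Y,F^0,J)$, draw $J^0$ with $\mathbb E|J\triangle J^0|=o(N)$, so that $J^0\sim q(\cdot\mid F^0)$ given $(S,Y,F^0)$.

Form $J^1$ from $J^0$ by redrawing membership, according to $q(\cdot\mid F^1)$, at each position where $F^0$ and $F^1$ differ. Then $J^1\sim q(\cdot\mid F^1)$ given $(S,Y,F^0,F^1)$. In particular, $(J^1,F^1)$ has law $q$ and is independent of $(S,Y)$. Also $\mathbb E|J\triangle J^1|=o(N)$.

The variable $(J\triangle J^1,S_{J\triangle J^1})$ has entropy $o(N)$, and adding it to $\mathcal F_J$ or to $\mathcal F_{J^1}$ yields the same information. Applying (20) to both gives
$$\mathbb E\|e_J-e_{J^1}\|^2=o(N).\tag{23}$$

**Step 4: An affine approximation over the reals.** Let $r_J$ be the coordinatewise absolute value of $e_J$. Then $r_J=\mathbb E[\Delta\mid S,Y,J]$, which gives $\mathbb E\|\Delta\|^2=2v$ and $\mathbb E\langle\Delta,r_J\rangle=v$. Put $\bar r=\mathbb E[r_{J^1}\mid S,Y,F^1]$. By the conditional law of $J^1$ and by (23),
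$$\mathbb E\langle\Delta,\bar r\rangle=\mathbb E\langle\Delta,r_{J^1}\rangle=v+o(N).$$

For fixed $(S,Y)$, expand $r_{J^1}$ in the orthonormal basis of products of the standardized indicators of $J^1$. Let $z_l$ be the expected squared norm of its degree-$l$ part. Then $\sum_lz_l=v$. Also $z_0=b$, because the sign of each coordinate of $e_{J^1}$ is fixed by $X$.

Under $q$, the squared correlation between $\mathbf 1\{j\in J^1\}$ and $F^1_j$ is $\sigma=(1-\theta)/(2-\theta)\le1/2$. So the degree-$l$ part of $\bar r$, as a polynomial in $F^1$, has expected squared norm $\sigma^lz_l$. Therefore
$$\mathbb E\|\Delta-2\bar r\|^2=\sum_l(4\sigma^l-2)z_l+o(N)\le2b-\sum_{l\ge2}z_l+o(N).$$
Let $\Phi$ be the part of $2\bar r$ of degree at most one. Then $\mathbb E\|2\bar r-\Phi\|^2\le\sum_{l\ge2}z_l$, and so
$$\mathbb E\|\Delta-\Phi\|^2\le4b+o(N),\qquad\mathbb E\big\|\mathbb E[\Phi\mid S,Y]\big\|^2=4b.\tag{24}$$

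**Step 5: Rounding to a binary matrix.** Condition on $(S,Y)$ and fix $t$. Write
$$\Phi_t=\alpha_0+\sum_j\alpha_j(F^1_j-\rho),\qquad\chi=\mathbb E(\Delta_t-\Phi_t)^2+\alpha_0^2 .$$
We find a binary row $A_t$ such that, with absolute constants,
$$\Pr(\Delta_t\ne A_tF^1)=O(\chi),\qquad\rho|A_t|\le\min\{1/8,\ 2\,\mathbb E\Delta_t+O(\chi)\}.\tag{25}$$

If $\chi$ exceeds a small absolute constant $\chi_0$, take $A_t=0$. Otherwise let $n_j$ be an integer nearest to $\alpha_j$, and let $A_t=(n_j\bmod2)_j$. Since $\Delta_t$ is an integer,
$$(1-2\pi^2\chi)^2\le\big|\mathbb Ee^{2\pi\mathrm i\Phi_t}\big|^2=\prod_j\big(1-4\rho(1-\rho)\sin^2\pi\alpha_j\big)\le\exp\Big(-16\rho(1-\rho)\sum_j(\alpha_j-n_j)^2\Big).$$
Thus $\sum_j(\alpha_j-n_j)F^1_j$ has variance $O(\chi)$, and so does the integer variable $\Delta_t-\sum_jn_jF^1_j$. The latter therefore takes a single value with probability $1-O(\chi)$.

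That value is even if $\chi_0$ is small, because $\mathbb E\Delta_t\le2\sqrt\chi$ while $\Pr(A_tF^1=0)\ge1/2$. This proves the first part of (25). It also gives
$$\tfrac12\big(1-e^{-2\rho|A_t|}\big)\le\Pr(A_tF^1=1)\le\mathbb E\Delta_t+O(\chi),$$
which implies the second part when $\chi_0$ is small.

Sum (25) over $t$, average over $(S,Y)$, and use (24). For large $N$, the matrix $A=A(S,Y)$ satisfies
$$\mathbb E|\Delta\oplus AF^1|\le O(b)+o(N),\qquad\mathbb E|A|\le\frac{4v+O(b)+o(N)}\rho\le C_1N.\tag{26}$$

**Step 6: Exchanging the two sources.** The law of $(S,S',Y,F^0)$ is symmetric in $S$ and $S'$. So, as in Step 3, there is $F\sim\mathrm{Bern}(\rho)^N$ independent of $(S',Y)$ with $\mathbb E|F\oplus F^0|=o(N)$. Put
$$G=(F^0\oplus F,\ F^0\oplus F^1,\ \Delta\oplus AF^1).$$
The triple $(Y,S'\oplus F,G)$ determines $S$: on $M$ it equals $S'\oplus F^0$, and elsewhere it is given by $Y$. The triple hence determines $X$, $A$, and the bracket in
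$$X'=\big[X\oplus(\Delta\oplus AF^1)\oplus A(F^1\oplus F)\big]\oplus AF .$$
Since $(S',Y,X')$ has the law of $(S,Y,X)$, this is the required representation.

A binary vector of length at most $C_0N$ and expected weight at most $\alpha N$, where $\alpha\le C_0$, has entropy at most $\alpha N\log(eC_0/\alpha)$. By (22) and (26), the last component of $G$ therefore has entropy $O(\eta'\rho N)$, provided $k$ was chosen large in terms of $\eta'$ and $C_0$. The other two components have entropy $o(N)$.

It remains to undo Step 1. Move the $o(N)$ sampled bits from $Y$ into $G$. The sampled slot indices are independent of $S'$, the original $Y$ and $F$. By Markov's inequality, they can be fixed so that the bounds on $H(G)$ and $\mathbb E|A|$ grow by a factor of at most 3. Taking $\eta'$ to be a small multiple of $\eta$ completes the proof. ∎
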